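\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kpr}{{k^\delta_\mathrm{pr}}}
\newcommand{\ekpr}{{\bar{k}^\delta_\mathrm{pr}}}
\newcommand{\kst}{{k^\delta_\mathrm{st}}}
\newcommand{\kdp}{{k^\delta_\mathrm{dp}}}
\newcommand{\xdp}{x^\delta_{\kdp}}

\title{A Short Proof of the Probabilistic Oracle Inequalities for a Modified
Discrepancy Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of Jahn's oracle inequalities for spectral cut-off
under white noise, with the truncation level chosen by the modified discrepancy
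principle. The inequality for the prediction error, the one for the strong error
and the one for mildly ill-posed problems all follow from a single pathwise
estimate, whose proof does not use balanced oracles. The constants become
smaller, and the third inequality no longer requires fourth moments.
\end{abstract}

\section{Introduction}

This note is concerned with the adaptive solution of an ill-posed equation
\[
 Kx=y.
\]
The operator $K:\mathcal{X}\to\mathcal{Y}$ acts between infinite dimensional
Hilbert spaces, is compact and injective, and has dense range. Its singular
system consists of numbers $\sigma_1\ge\sigma_2\ge\dots>0$ and orthonormal bases
$(v_j)$ of $\mathcal{X}$ and $(u_j)$ of $\mathcal{Y}$ with $Kv_j=\sigma_ju_j$.
Instead of $y^\dagger=Kx^\dagger$ we observe
\[
 (y^\delta,u_j)=(y^\dagger,u_j)+\delta Z_j,\qquad j\in\N.
\]
Here $\delta>0$ is known, and the components $Z_j=(Z,u_j)$ of the white noise are
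i.i.d.\ with mean zero and variance one. For $k\in\N_0$ we write
\[
 P_ky:=\sum_{j=1}^k(y,u_j)u_j,\qquad
 x_k^\delta:=\sum_{j=1}^k\frac{(y^\delta,u_j)}{\sigma_j}v_j
\]
for the spectral projection and the spectral cut-off estimator. Empty sums are
zero.

Morozov's discrepancy principle \cite{ehn} selects $k$ by comparing the residual
with the norm of the noise, which is infinite in the present model. Known
remedies are to smooth the data \cite{bm} or to work in a fixed finite dimension
\cite{bhr}. Jahn \cite{jahn-rates} suggested running the principle in every
dimension $m$ and keeping the largest outcome. Given $\tau>1$, this means
\[
 \kdp:=\sup_{m\in\N}\ \min\left\{0\le k\le m~:~
 \|(P_m-P_k)y^\delta\|\le\tau\sqrt m\,\delta\right\}.
\]
The residual is nonincreasing in $k$, so $\kdp$ is the smallest $k\in\N_0$ which
passes the test
\begin{equation}\label{test}
 \|(P_m-P_k)y^\delta\|\le\tau\sqrt m\,\delta\qquad\text{for all }m>k.
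\end{equation}

In \cite{jahn} Jahn proved three oracle-type inequalities for this rule. Two of
them, the main theorems, hold for arbitrary $K$, and the third concerns
polynomially decaying singular values. Each has its own proof, in which $\kdp$ is
compared with random indices that balance approximation and data propagation
error. We show that one estimate gives all three. Throughout we use the constants
\[
 \alpha_\tau:=\sqrt{1+\Big(\frac{\tau+1}{\tau-1}\Big)^2},\qquad
 \beta_\tau:=\sqrt{1+\frac38(3\tau+1)^2},\qquad
 \varepsilon:=\min\Big(\frac{(\tau+1)^2}{4}-1,\frac13\Big),
\]
and failure probabilities are bounded by
\[
 p_n:=\frac1\varepsilon\,\E\bigg|\frac1n\sum_{j=1}^n(Z_j^2-1)\bigg|,
 \qquad n\in\N.
\]
Averages of integrable i.i.d.\ variables converge in $L^1$ to their mean, hence
$p_n\to0$. As in \cite{jahn}, the size of the signal relative to the noise is
measured by
\[
 \ekpr:=\min\left\{k\in\N_0~:~k\delta^2\ge\|(I-P_k)y^\dagger\|^2\right\}.
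\]
The third inequality needs no further notation, so we state it first.

\begin{corollary}\label{cor1}
Suppose that $\sigma_j\le D\sigma_{3j}$ for some $D\ge1$ and all $j\in\N$. Then,
for every $n\in\N$ and every $x^\dagger$ with $\ekpr\ge3n$,
\[
 \PP\left(\|\xdp-x^\dagger\|\le\max\big(\alpha_\tau,\sqrt3D\beta_\tau\big)
 \min_{k\in\N_0}\|x_k^\delta-x^\dagger\|\right)\ge1-p_n.
\]
\end{corollary}

Section \ref{sec2} contains the two main theorems and the estimate behind them.
In Section \ref{sec3} we check that our statements imply those of \cite{jahn},
constants included, and we relate the argument to earlier work. The proofs in
Section \ref{sec4} are self-contained.

\section{Main Results}\label{sec2}

Put
\[
 N_k:=\|P_k(y^\delta-y^\dagger)\|,\qquad
 b_k:=\bigg(\sum_{j>k}(x^\dagger,v_j)^2\bigg)^{1/2}.
\]
The prediction error and the strong error are then given by
\begin{equation}\label{errors}
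 \|K(x_k^\delta-x^\dagger)\|^2=N_k^2+\|(I-P_k)y^\dagger\|^2,\qquad
 \|x_k^\delta-x^\dagger\|^2=\sum_{j=1}^k\frac{\delta^2Z_j^2}{\sigma_j^2}+b_k^2.
\end{equation}
Both main theorems hold with the constant
$C_\tau:=\max(\alpha_\tau,\beta_\tau)$. We begin with the prediction error.

\begin{theorem}\label{th1}
For every $n\in\N$ and every $x^\dagger$ with $\ekpr>n$,
\[
 \PP\left(\|K(\xdp-x^\dagger)\|\le
 C_\tau\min_{k\in\N_0}\|K(x_k^\delta-x^\dagger)\|\right)\ge1-p_n.
\]
\end{theorem}

The bound for the strong error has a remainder term, which is expressed through
the balanced oracles
\[
 \kpr:=\min\left\{k\in\N_0: N_k\ge\|(I-P_k)y^\dagger\|\right\},\qquad
 \kst:=\min\bigg\{k\in\N_0:
 \sum_{j=1}^k\frac{\delta^2Z_j^2}{\sigma_j^2}\ge b_k^2\bigg\}.
\]

\begin{theorem}\label{th2}
For every $n\in\N$ and every $x^\dagger$ with $\ekpr>n$,
\[
 \PP\left(\|\xdp-x^\dagger\|\le C_\tau\Bigg(\min_{k\in\N_0}\|x_k^\delta-x^\dagger\|
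 +\sqrt{\sum_{j=\kpr}^{\kst}(x^\dagger,v_j)^2}\Bigg)\right)\ge1-p_n.
\]
\end{theorem}

All three inequalities hold on the event
\[
 \Omega_n:=\left\{|N_m^2-m\delta^2|\le\varepsilon m\delta^2
 \ \text{ for all }m\ge n\right\}.
\]
The idea is to compare the error at $\kdp$ with neither of the quantities in
\eqref{errors}, but with
\[
 R_k:=\max\Big(\frac{N_k}{\sigma_k},\,b_k\Big),\qquad k\in\N_0,
\]
where $\sigma_0:=\sigma_1$. To motivate this choice, observe that \eqref{test} is
the ordinary discrepancy principle for the norm $\sup_m\|P_my\|/\sqrt m$. A data
error of size $\delta$ in that norm changes $x_k^\delta$ by
$\sqrt k\delta/\sigma_k$ in the worst case, and $N_k\approx\sqrt k\delta$.

\begin{proposition}\label{key}
Let $n\in\N$ and $\ekpr>n$. On $\Omega_n$ the index $\kdp$ is finite, and
\[
 \|\xdp-x^\dagger\|\le\max(\alpha_\tau b_k,\beta_\tau R_k)\le C_\tau R_k
 \qquad\text{for all }k\in\N_0.
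\]
This holds for every positive nonincreasing sequence $(\sigma_j)$, whether or not
it tends to zero.
\end{proposition}

Theorem \ref{th1} comes from the case $\sigma_j\equiv1$, and Theorem \ref{th2}
from the case $k=\kpr-1$. Under the hypotheses of Corollary \ref{cor1}, $R_k$ is
at most a constant times $\|x_k^\delta-x^\dagger\|$.

\section{Comparison to earlier work}\label{sec3}

We first recover the statements of \cite{jahn}. All numbers of results and
formulas quoted below refer to the arXiv versions. Theorems 2.1 and 2.2 of
\cite{jahn} assume $\ekpr\ge\kappa\ge3$. Choose $n=\lceil\kappa/3\rceil$. Then
$\kappa/3\le n<\kappa$, so our theorems apply to every such $x^\dagger$, and
\[
 p_n\le\max\Big(\frac{12}{\tau^2+2\tau-3},9\Big)\,
 \E\bigg|\frac1\kappa\sum_{j=1}^{\lceil\kappa/3\rceil}(Z_j^2-1)\bigg|,
\]
because the maximum equals $3/\varepsilon$. The right hand side is the failure
probability given in \cite{jahn}. The constants of the two theorems there are
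\[
 \sqrt{9\alpha_\tau^2+4(\beta_\tau^2-1)}\ge2C_\tau
 \quad\text{and}\quad
 \sqrt2\max\Big(1+\frac{\tau+1}{\tau-1},\,1+\sqrt{\tfrac38}(3\tau+1)\Big)
 \ge\sqrt2\,C_\tau.
\]

Corollary 1.1 of \cite{jahn} assumes in addition that
$c_qj^{-q}\le\sigma_j^2\le C_qj^{-q}$ and $\E Z_1^4\le\gamma_4$. (Its threshold
for $\ekpr$ is printed as $k_\delta$, and its proof uses $\kappa$.) Apply our
corollary with $D^2=3^qC_q/c_q$ and $n=\lfloor\kappa/3\rfloor\ge\kappa/6$. Since
$\beta_\tau\le2\tau+1$, our constant is smaller than the constant
\[
 \max\left(\sqrt2\Big(1+\frac{\tau+1}{\tau-1}\Big),\
 \sqrt2+(2\tau+1)\sqrt{4\cdot9^{1+q}(1+q)C_q/c_q}\right)
\]
obtained there. By the Cauchy--Schwarz inequality,
\[
 p_n\le\frac1\varepsilon\sqrt{\frac{\gamma_4}{n}}
 \le\frac3\varepsilon\sqrt{\frac{2(1+\gamma_4)}{\kappa}},
\]
and this is only the first of the two terms in the failure probability stated
there.

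The noise in \cite{jahn} is introduced as a centered linear process with identity
covariance for which the law of $(Z,y)$ depends only on $\|y\|$. Independence of
the $Z_j$ is then used in the proof of Proposition 4.1 of that paper, and we have
made it an explicit assumption. Section \ref{sec4} needs only that the $Z_j$ are
exchangeable, which follows from the original axioms by the Cram\'er--Wold
theorem. Independence enters solely through the decay of $p_n$. At that point the
axioms alone would not suffice: Gaussian white noise times an independent factor
$\rho$ with $\E\rho^2=1$ satisfies them, but then
$\varepsilon p_n\ge\E|\rho^2-1|$ for all $n$ by Jensen's inequality.

We turn to the proofs. The only earlier proof of these results known to us is the
one in \cite{jahn}. It shows that the balanced oracles are nearly optimal, that
$\kpr\le\kst$, that $\kpr-1\ge\kappa/3$, and that $\kdp$ is at most a multiple of
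$\kpr$. Stability and approximation estimates are derived once in the prediction
norm and once more in the strong norm. The corollary takes a third approximation
estimate, a further oracle index, a Chebyshev bound for weighted sums of the
$Z_j^2$, and a two-sided localisation of $\kst$ on a second event.

Here the error is split once, at $\max(k,n,\kdp)$. This index lies in the range
controlled by $\Omega_n$ by construction, so no oracle has to be localised. Each
of its three possible values is dealt with by one inequality. There is no
separate argument for the prediction norm and no second event. The balanced
oracles occur only in the last step towards Theorem \ref{th2}, whose statement
contains them.

Several ingredients are taken from earlier work. The event $\Omega_n$ and its
control by Doob's inequality are from \cite{jahn-rates,jahn}. The description
\eqref{test}, which identifies the rule as a version of Lepski's method, is
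Theorem 3.1 of \cite{jahn}. The triangle inequalities for a passed and a failed
test belong to the classical analysis of the discrepancy principle \cite{ehn} and
are also used in \cite{jahn}. In particular, the first case in the proof of
Proposition \ref{key} is the argument of \cite[Proposition 3.3]{jahn-rates}.
Comparison with a monotone majorant of the propagated noise is customary for
Lepski's method \cite{mathe} and for deterministic rules \cite{rh}, and the
majorant $k\delta^2/\sigma_k^2$ of the variance appears in
\cite[Remark 2.1]{jahn-landweber}. Balanced oracles and the passage from the
prediction norm to the strong norm are studied in \cite{bhr}. Finally, the proof
of Corollary \ref{cor1} subtracts two partial sums of the noise, as is done in
\cite[Proposition 3.1]{jahn-heuristic}. Our contribution is Proposition \ref{key}
and the reduction of the three results to it.

\section{Proofs}\label{sec4}

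The only probabilistic step is Doob's maximal inequality for sample means. For
completeness we include its standard proof.

\begin{proposition}\label{doob}
For all $n\in\N$ we have $\PP(\Omega_n)\ge1-p_n$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{doob}]
Let $M_m:=\frac1m\sum_{j=1}^m(Z_j^2-1)$, so that
$\Omega_n=\{\sup_{m\ge n}|M_m|\le\varepsilon\}$. Fix $L\ge n$, and let $A_m$ be
the event that $m$ is the largest index in $\{n,\dots,L\}$ with
$|M_m|>\varepsilon$. The variable $\xi_m:=\operatorname{sgn}(M_m)\chi_{A_m}$ is
unchanged when $Z_1,\dots,Z_m$ are permuted. Therefore $\E[(Z_j^2-1)\xi_m]$ is
the same for all $j\le m$, and
\[
 \varepsilon\,\PP(A_m)\le\E[M_m\xi_m]=\E[M_n\xi_m]\le\E\big[|M_n|\chi_{A_m}\big].
\]
Sum over the disjoint events $A_n,\dots,A_L$ and let $L\to\infty$.
\end{proof}

From now on we fix an outcome in $\Omega_n$. By the choice of $\varepsilon$,
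\begin{equation}\label{noise}
 \frac23m\delta^2\le N_m^2\le\frac43m\delta^2
 \quad\text{and}\quad N_m\le\frac{\tau+1}{2}\sqrt m\,\delta
 \qquad\text{for all }m\ge n.
\end{equation}
Since the $\sigma_j$ are nonincreasing, we also have
\begin{equation}\label{tail}
 \|(I-P_{l-1})Kx\|^2\le\sigma_l^2\sum_{j\ge l}(x,v_j)^2
 \qquad\text{for all }x\in\mathcal{X},\ l\in\N.
\end{equation}

\begin{proof}[Proof of Proposition \ref{key}]
Suppose that $l\ge n$ and that $l-1$ fails the test \eqref{test}. By
\eqref{noise} and \eqref{tail}, there is then an $m\ge l$ with
\[
 \tau\sqrt m\,\delta<\|(P_m-P_{l-1})y^\delta\|
 \le\sigma_lb_{l-1}+\frac{\tau+1}{2}\sqrt m\,\delta,
\]
and so
\begin{equation}\label{fail}
 \frac{\sqrt l\,\delta}{\sigma_l}<\frac{2}{\tau-1}\,b_{l-1}.
\end{equation}
This is impossible for large $l$, hence $\kdp$ is finite.

Now let $k\in\N_0$ and $r:=\max(k,n,\kdp)$. For $j\le r$ the $j$-th coefficient
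of $\xdp-x^\dagger$ is $\sigma_j^{-1}(P_\kdp y^\delta-P_ry^\dagger,u_j)$, and for
$j>r$ it is $-(x^\dagger,v_j)$. Consequently
\[
 \|\xdp-x^\dagger\|^2\le H^2+b_k^2,\qquad\text{where}\quad
 H:=\frac{\|(P_r-P_\kdp)y^\delta\|+N_r}{\sigma_r}.
\]

If $r=\kdp>k$, the first term in $H$ vanishes and $r-1$ fails the test. So
\eqref{noise} and \eqref{fail} give
\[
 H\le\frac{\tau+1}{2}\,\frac{\sqrt r\,\delta}{\sigma_r}
 \le\frac{\tau+1}{\tau-1}\,b_k,
\]
and the error is at most $\alpha_\tau b_k$.

Otherwise $r=k$ or $r=n$. For $r=k$ we have $\sqrt r\,\delta\le\sqrt{3/2}\,N_k$
by \eqref{noise}. For $r=n$ we have
$\sqrt r\,\delta<\|(I-P_r)y^\dagger\|\le\sigma_rb_k$ by $\ekpr>n$ and
\eqref{tail}. As $\kdp$ passes the test, in both cases
\[
 H\le\Big(\tau+\frac{\tau+1}{2}\Big)\frac{\sqrt r\,\delta}{\sigma_r}
 \le\sqrt{\tfrac38}\,(3\tau+1)R_k,
\]
and the error is at most $\beta_\tau R_k$.
\end{proof}

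\begin{proof}[Proof of Theorem \ref{th1}]
Apply Proposition \ref{key} to the identity on $\mathcal{Y}$, with $\sigma_j=1$,
$v_j=u_j$ and exact solution $y^\dagger$. This leaves $\kdp$, $\ekpr$ and
$\Omega_n$ unchanged. The estimators become $P_ky^\delta=Kx_k^\delta$, and $R_k$
becomes $\max(N_k,\|(I-P_k)y^\dagger\|)$, which is at most
$\|K(x_k^\delta-x^\dagger)\|$ by \eqref{errors}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Both oracles are finite since $N_n>0$, and $\kpr\ge1$ since $y^\dagger\neq0$. For
$k=\kpr-1$ we have $N_k<\|(I-P_k)y^\dagger\|\le\sigma_kb_k$, so $R_k=b_k$.
Proposition \ref{key} yields
\[
 \|\xdp-x^\dagger\|\le C_\tau b_{\kpr-1}
 \le C_\tau\Bigg(b_\kst+\sqrt{\sum_{j=\kpr}^{\kst}(x^\dagger,v_j)^2}\Bigg).
\]
Finally, $b_\kst^2\le\|x_l^\delta-x^\dagger\|^2$ for every $l\in\N_0$. Indeed, in
the formula \eqref{errors} for the strong error, the second summand is at least
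$b_\kst^2$ if $l\le\kst$, and the first one is if $l\ge\kst$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
We have $b_k\le\|x_k^\delta-x^\dagger\|$ and $N_0=0$. By Proposition \ref{key} it
therefore suffices to show that
$N_k\le\sqrt3D\sigma_k\|x_k^\delta-x^\dagger\|$ for $k\ge1$. Put
\[
 w:=K(x_k^\delta-x^\dagger),\qquad h:=\lceil k/3\rceil,\qquad m:=\max(h-1,n).
\]
If $k\ge3n$, then $k\ge3m$ and $\|w\|^2\ge N_k^2\ge2m\delta^2$ by \eqref{noise}.
If $k<3n$, then $m=n$, and $\ekpr\ge3n$ gives
$\|w\|^2\ge\|(I-P_{3n-1})y^\dagger\|^2>(3n-1)\delta^2\ge2m\delta^2$. In either
case
\[
 \|P_{h-1}w\|^2=N_{h-1}^2\le N_m^2\le\frac43m\delta^2\le\frac23\|w\|^2.
\]
Together with \eqref{tail} this implies
\[
 N_k^2\le\|w\|^2\le3\|(I-P_{h-1})w\|^2\le3\sigma_h^2\|x_k^\delta-x^\dagger\|^2.
\]
Since $\sigma_h\le D\sigma_{3h}\le D\sigma_k$, the claim follows.
\end{proof}

\begin{thebibliography}{9}

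\bibitem{bhr}
G.~Blanchard, M.~Hoffmann, and M.~Rei\ss.
Early stopping for statistical inverse problems via truncated SVD estimation.
\emph{Electron. J. Stat.}, 12:3204--3231, 2018.

\bibitem{bm}
G.~Blanchard and P.~Math\'e.
Discrepancy principle for statistical inverse problems with application to
conjugate gradient iteration.
\emph{Inverse Problems}, 28:115011, 2012.

\bibitem{ehn}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{jahn-landweber}
T.~Jahn.
Discretisation-adaptive regularisation of statistical inverse problems.
arXiv:2204.14037, 2022.

\bibitem{jahn-heuristic}
T.~Jahn.
Noise level free regularisation of general linear inverse problems under
unconstrained white noise. arXiv:2207.05997, 2022.

\bibitem{jahn-rates}
T.~Jahn.
Optimal convergence of the discrepancy principle for polynomially and
exponentially ill-posed operators under white noise.
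\emph{Numer. Funct. Anal. Optim.}, 43:145--167, 2022. arXiv:2104.06184.

\bibitem{jahn}
T.~Jahn.
A probabilistic oracle inequality and quantification of uncertainty of a modified
discrepancy principle for statistical inverse problems.
\emph{Electron. Trans. Numer. Anal.}, 57:35--56, 2022. arXiv:2202.12596.

\bibitem{mathe}
P.~Math\'e.
The Lepskii principle revisited.
\emph{Inverse Problems}, 22:L11--L15, 2006.

\bibitem{rh}
T.~Raus and U.~H\"amarik.
On the quasioptimal regularization parameter choices for solving ill-posed
problems. \emph{J. Inverse Ill-Posed Probl.}, 15:419--439, 2007.

\end{thebibliography}

\end{document}
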